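# Adaptive Approximation of Transient Convection-Diffusion Control Problems in Enclosed Flows: Nearly Optimal Rates, Uniformly in the Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed optimal control of a transient convection-diffusion equation, with box constraints on the control or their Moreau-Yosida regularization. The domain is a convex polygon. The velocity is incompressible, of class $W^{2,\infty}$ and tangential to the boundary. We use backward Euler steps of length $k$ and continuous linear elements on one mesh that is carried by the exact flow.

For every $s<1/2$ we construct error indicators such that the standard adaptive loop, with a small bulk parameter, attains the $L^2$ error $C(N^{-s}+k+\varepsilon^{1/4}k^{3/4})$ with $N$ triangles. This holds for the state, the adjoint and the control, and for all bounded data of bounded variation. The constant is independent of the diffusion coefficient $\varepsilon$, the Moreau-Yosida parameter and $k$. A uniform exponent cannot exceed $1/2$ on these meshes, and it cannot exceed $1/4$ on shape-regular meshes at rest.

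## 1 Introduction

Steering a substance carried by a fluid leads to optimal control problems for convection-diffusion equations with a small diffusion coefficient $\varepsilon$. The state and the adjoint then contain thin travelling layers. Adaptive meshes are used in the hope that the cost of a given accuracy stays low as $\varepsilon\to0$.

Yücel, Stoll and Benner [26] derive an a posteriori bound for a discontinuous Galerkin discretization of this problem. They treat exact control constraints and a Moreau-Yosida penalty with parameter $\delta$. Their algorithm refines one mesh, shared by all time steps, according to indicators summed over time. They observe savings in experiments, but they do not track $\varepsilon$ in the constants, they keep $\delta$ fixed, and they do not analyse the adaptive loop. A characteristic discretization is studied in [15]. Estimators that are robust in $\varepsilon$ are known for the transient state equation [25] and for stationary control problems [1].

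Optimal rates of adaptive methods are known for elliptic equations [3, 6, 7, 22], for elliptic control problems [16], and for wavelet discretizations of unconstrained parabolic control problems [19]. Recent work covers adaptivity in time [14] and in space and time [13] for parabolic equations. For stationary convection-diffusion equations, the result of [11] is asymptotic for fixed $\varepsilon$. A priori estimates that remain useful as $\varepsilon\to0$ are available in Lagrangian coordinates [2, 8]. None of these works gives a rate, uniform in $\varepsilon$, for an adaptive method applied to the problem of [26].

We determine, up to an arbitrarily small loss in the exponent, what adaptivity with a single mesh achieves when that mesh moves with the fluid. We assume a convex polygon, control on the whole domain, and an incompressible $W^{2,\infty}$ velocity tangential to the boundary. The flow map, the integrals and the discrete solutions are taken to be exact.

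- For a small bulk parameter, the adaptive loop attains every algebraic rate that is possible for a total error consisting of approximation error and oscillation. The constants are independent of $\varepsilon$, $\delta$ and the time step, and the initial mesh need not be fine (Theorem 4.2).
- For any prescribed $s<1/2$ and all bounded data of bounded variation, the spatial error is $O(N^{-s})$ with the same uniformity (Theorem 5.3). The data may jump across curves that are at rest, move with the fluid, or move in some other way.
- No exponent above $1/2$ is possible. On a shape-regular mesh at rest, as in [26], no refinement strategy and no fixed polynomial degree gives a uniform exponent above $1/4$ (Proposition 5.4).

Two difficulties arise. First, a jump of the data that does not move with the fluid sweeps across the mesh. We therefore measure sources in $L^q$ in time, with $q$ close to one, and prove a matching stability estimate. Second, the control law is only Lipschitz continuous, and the state equation does not smooth uniformly in $\varepsilon$. We obtain uniform regularity by comparing the solution locally with a control problem for an ordinary differential equation.

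Section 2 describes the scheme and its stability. Section 3 contains the error estimator, and Section 4 the analysis of the adaptive loop. The uniform rate and the lower bounds are proved in Section 5.

## 2 Approximation scheme for the optimal control problem

Let $Q=(0,T)\times\Omega$. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and omit $D=\Omega$. The problem is to minimize

$$\int_Q \tfrac12(y-y_d)^2+\tfrac\alpha2(u-u_d)^2+G_\delta(u) \tag{1}$$

subject to

$$\partial_ty-\varepsilon\Delta y+\beta\cdot\nabla y=f+u\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0. \tag{2}$$

Here $G_\delta(u)=\operatorname{dist}(u,[u_a,u_b])^2/(2\delta)$ for $\delta>0$. The function $G_0$ is zero on $[u_a,u_b]$ and infinite elsewhere. We assume throughout:

1. $\Omega\subset\mathbb R^2$ is a convex polygon, $0<\varepsilon\le1$, $\alpha>0$, $\delta\ge0$, and $u_a\le u_b$ are real numbers.
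2. $\beta\in L^\infty(0,T;W^{2,\infty}(\Omega)^2)$, $\nabla\cdot\beta=0$, and $\beta\cdot\mathbf n=0$ on $\partial\Omega$.
3. $f,y_d,u_d\in L^2(Q)$ and $y_0\in L^2(\Omega)$.

We fix $s\in(0,1/2)$ and set

$$\frac1q=\frac12+s,\qquad \frac1{q'}=\frac12-s,\qquad \sigma=\frac1{2q'},\qquad \nu=s+\sigma\in(s,\tfrac12).$$

Constants hidden in $\lesssim$ and $\approx$ depend only on $\Omega$, $T$, $\alpha$, $s$, the norm of $\beta$ and the initial mesh, unless we say otherwise. They never depend on $\varepsilon$, $\delta$ or the time step.

Let $X(t,\xi)$ be the flow of $\beta$. It maps $\Omega$ onto itself and preserves area. We replace each function $g(t,x)$ by $g(t,X(t,\xi))$ and keep its name, so $L^2$ norms are unchanged. The matrix $A=(\nabla X)^{-1}(\nabla X)^{-\top}$ is symmetric, uniformly positive definite and Lipschitz continuous in $(t,\xi)$. Put

$$\Phi(z)=\frac{\alpha\delta z+\min\{u_b,\max\{u_a,z\}\}}{1+\alpha\delta},\qquad \Psi=\Phi-\Phi(0),\qquad f_0=f+\Phi(0).$$

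The optimal control is $u=\Phi(u_d-p/\alpha)$, where $y$ and $p$ vanish on $\partial\Omega$ and solve

$$\begin{aligned}\partial_ty-\varepsilon\nabla\cdot(A\nabla y)&=f_0+\Psi(u_d-p/\alpha),& y(0)&=y_0,\\ -\partial_tp-\varepsilon\nabla\cdot(A\nabla p)&=y-y_d,& p(T)&=0.\end{aligned} \tag{3}$$

We use only that $\Psi$ is nondecreasing and 1-Lipschitz with $\Psi(0)=0$. This covers all $\delta\ge0$ at once.

### 2.1 Finite element scheme

Let $\mathbb T$ be the set of conforming meshes obtained by newest vertex bisection from a mesh $\mathcal T_0$ that satisfies the matching neighbour condition of [23]. These meshes are uniformly shape regular, and all uniform refinements of $\mathcal T_0$ are conforming. We use three further known facts.

**(M1)** If $\mathcal T_{j+1}$ is the coarsest refinement of $\mathcal T_j$ in which all triangles of $\mathcal M_j\subset\mathcal T_j$ are bisected, then $\#\mathcal T_\ell-\#\mathcal T_0\lesssim\sum_{j<\ell}\#\mathcal M_j$ [3, 23]. In particular, any $m$ successive bisections can be completed to a conforming mesh with $O(m)$ new triangles.

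**(M2)** Two meshes $\mathcal T,\mathcal T'$ have a common refinement with at most $\#\mathcal T+\#\mathcal T'-\#\mathcal T_0$ triangles [7].

**(M3)** On each mesh there are numbers $\hat h_K\approx\operatorname{diam}K$ such that $\hat h_K\le2\hat h_{K'}$ whenever $K$ and $K'$ touch [10, Theorem 1.2].

Let $k=T/L$ with $L\in\mathbb N$, $t_n=nk$ and $I_n=(t_{n-1},t_n]$. The space $W$ consists of the functions with a constant value $v_n\in H_0^1(\Omega)$ on each $I_n$. Let $V_{\mathcal T}\subset H^1_0(\Omega)$ be the continuous piecewise linear functions, and let $W_{\mathcal T}$ be the subspace of $W$ with values in $V_{\mathcal T}$. With $v_0=0$, define

$$b(v,w)=\sum_{n=1}^L(v_n-v_{n-1},w_n)+\varepsilon(A\nabla v,\nabla w)_Q.$$

The residual of $Z=(Y,P)\in W^2$ is the functional

$$R(Z)(v,w)=(f_0+\Psi(u_d-P/\alpha),v)_Q+(y_0,v_1)-b(Y,v)+(Y-y_d,w)_Q-b(w,P).$$

The discrete solution $Z_{\mathcal T}=(Y_{\mathcal T},P_{\mathcal T})\in W_{\mathcal T}^2$ is defined by

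$$R(Z_{\mathcal T})=0\ \text{ on }W_{\mathcal T}^2,\qquad U_{\mathcal T}=\Phi(u_d-P_{\mathcal T}/\alpha). \tag{4}$$

This is the optimality system of the variational discretization [20] of (1)–(2). It has a unique solution by strong convexity. The solution of (4) with $W$ in place of $W_{\mathcal T}$ is denoted by $Z_\infty=(Y_\infty,P_\infty)$.

Let $A_n$ be the mean of $A$ over $I_n$, and let $\mathcal A_n=-\nabla\cdot(A_n\nabla\,\cdot)$. Since $\Omega$ is convex, every $v\in H_0^1(\Omega)$ with $\mathcal A_nv\in L^2(\Omega)$ satisfies [18, Chapter 3]

$$\|v\|_{H^2(\Omega)}\lesssim\|\mathcal A_nv\|. \tag{5}$$

### 2.2 Stability

Write $v_n=\sum_{-L/2<j\le L/2}\hat v_j\zeta^{jn}$ with $\zeta=e^{2\pi i/L}$. We use the norms

$$\|v\|_E^2=\|v\|_Q^2+\varepsilon\|\nabla v\|_Q^2,\qquad \|v\|_{\nu,D}^2=\sum_j(1+|j|)^{2\nu}\|\hat v_j\|_D^2,$$

$$|||v|||^2=\|v\|_\nu^2+\varepsilon\|\nabla v\|_Q^2+\|v_1\|^2+\|v_L\|^2.$$

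For pairs we add the squares. Clearly $\|v\|_E\lesssim|||v|||$. Since $\nu>s$, the inequalities of Hausdorff-Young and Hölder give, for every measurable $D\subset\Omega$,

$$\|v\|_{L^{q'}(0,T;L^2(D))}\lesssim\Big(\sum_j\|\hat v_j\|_D^q\Big)^{1/q}\lesssim\|v\|_{\nu,D}. \tag{6}$$

We call a linear map on $W$ or $W^2$ *temporal* if it forms linear combinations of the values $v_n$ with coefficients independent of $\xi$. Such a map preserves the finite element spaces and commutes with multiplication by functions of $\xi$. The next lemma is a discrete variant of testing with a Hilbert transform in time [21].

**Lemma 2.1** *There are temporal maps $\mathcal G,\mathcal G'$, uniformly bounded in $|||\cdot|||$, such that $b(v,\mathcal Gv)\ge|||v|||^2$ and $b(\mathcal G'v,v)\ge|||v|||^2$ for all $v\in W$.*

**Proof.** For $1\le n\le L+1$ put

$$(\mathcal Hv)_n=\frac{L+1-n}{L}\,\hat v_0+\sum_{j\ne0}\frac{(1+|j|)^{2\nu}}{L(1-\zeta^j)}\,\hat v_j\zeta^{jn}.$$

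This is real for real $v$. We have $L|1-\zeta^j|\ge4|j|$, and the Fourier coefficients of $(L+1-n)/L$ are $O((1+|j|)^{-1})$. As $\nu<1/2$, the series $\sum_j(1+|j|)^{2\nu-2}$ converges. Therefore

$$\|\mathcal Hv\|_Q\lesssim\|v\|_Q,\qquad \|\mathcal Hv\|_\nu+\max_{n\le L+1}\|(\mathcal Hv)_n\|\lesssim\|v\|_\nu. \tag{7}$$

Moreover $(\mathcal Hv)_n-(\mathcal Hv)_{n+1}=L^{-1}\sum_j(1+|j|)^{2\nu}\hat v_j\zeta^{jn}$. Summation by parts with $v_0=0$ gives

$$\sum_{n=1}^L(v_n-v_{n-1},(\mathcal Hv)_n)=\|v\|_\nu^2+(v_L,(\mathcal Hv)_{L+1}). \tag{8}$$

Both (7) and (8) hold for any sequence in $L^2(\Omega)$, so they also apply to gradients. Hence

$$b(v,2\mathcal Hv)\ge\|v\|_\nu^2-C\big(\|v_L\|^2+\varepsilon\|\nabla v\|_Q^2\big).$$

The time part of $b(v,v)$ equals $\frac12\|v_L\|^2+\frac12\sum_n\|v_n-v_{n-1}\|^2$. Thus $b(v,v)\gtrsim\|v_1\|^2+\|v_L\|^2+\varepsilon\|\nabla v\|_Q^2$. We take $\mathcal G=2\mathcal H+C'I$ with $C'$ large. Reversing time gives $\mathcal G'$. $\square$

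**Lemma 2.2** *There are a temporal map $\Theta$ on $W^2$, uniformly bounded in $|||\cdot|||$, and a constant $\kappa\in(0,1]$ with $\kappa\approx1$ such that*

$$\big(R(Z')-R(Z)\big)\big(\psi^2\Theta(Z-Z')\big)\ge\tfrac14|||\psi(Z-Z')|||^2 \tag{9}$$

*for all $Z,Z'\in W^2$ and all positive Lipschitz functions $\psi$ on $\overline\Omega$ with $\sqrt\varepsilon|\nabla\psi|\le\kappa\psi$.*

**Proof.** Let $(e,d)=Z-Z'$ and $\mu=\Psi(u_d-P/\alpha)-\Psi(u_d-P'/\alpha)$. Then $-\mu d\ge\alpha\mu^2$ pointwise. Put $\Theta(e,d)=(\mathcal Ge+\Lambda d,\ \mathcal G'd-\Lambda e)$ with a constant $\Lambda>0$. For $\psi=1$ the two terms $\Lambda b(e,d)$ cancel, and the left side of (9) equals

$$b(e,\mathcal Ge)+b(\mathcal G'd,d)+\Lambda\big(\|e\|_Q^2-(\mu,d)_Q\big)-(\mu,\mathcal Ge)_Q-(e,\mathcal G'd)_Q.$$

For large $\Lambda$, Lemma 2.1 and Young's inequality bound this from below by $\frac12|||(e,d)|||^2$.

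For general $\psi$ we obtain the same expression for $(\psi e,\psi d,\psi\mu)$, apart from the diffusion terms. With $a=\nabla\psi/\psi$ these have the form

$$\varepsilon(A\nabla v,\nabla(\psi^2w))_Q=\varepsilon\big(A(\nabla(\psi v)-a\psi v),\nabla(\psi w)+a\psi w\big)_Q.$$

The terms containing $a$ contribute at most $C\kappa|||\psi(e,d)|||^2$. We choose $C\kappa\le1/4$. $\square$

We take $\psi=1$ in (9) except in Lemma 5.1. The error in time is estimated by a standard duality argument. Set

$$\tau_k=k\big(\|f_0\|_Q+\|y_d\|_Q+\|u_d\|_Q+\|y_0\|\big)+\inf_{z\in H_0^1(\Omega)}\big(k^{1/2}\|y_0-z\|+k\sqrt\varepsilon\|\nabla z\|\big).$$

**Lemma 2.3** *We have $\|y-Y_\infty\|_Q+\|p-P_\infty\|_Q\lesssim\tau_k$.*

**Proof.** Let $v$ solve $\partial_tv-\varepsilon\nabla\cdot(A\nabla v)=g$ with $v(0)=z\in H^1_0(\Omega)$, and let $v^k\in W$ be its backward Euler approximation. Testing with $\partial_tv$ and using the Lipschitz continuity of $A$ in time gives

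$$\|\partial_tv\|_Q+\sqrt\varepsilon\sup_t\|\nabla v(t)\|\lesssim S:=\|g\|_Q+\sqrt\varepsilon\|\nabla z\|.$$

Put $e_n=v(t_n)-v_n^k$, and let $w\in W$ solve $b(\cdot,w)=(\cdot,e)_Q$. Multiplying its $n$th equation by $\varepsilon\mathcal A_nw_n$ and applying Gronwall's lemma gives $\varepsilon\|\mathcal Aw\|_Q+\sqrt\varepsilon\|\nabla w\|_Q\lesssim\|e\|_Q$. Since $A=A_n+O(k)$ on $I_n$,

$$\|e\|_Q^2=b(e,w)=\varepsilon\sum_n\int_{I_n}\big(A\nabla(v(t_n)-v(t)),\nabla w_n\big)\,dt\lesssim kS\|e\|_Q.$$

Hence $\|v-v^k\|_Q+k^{1/2}\|v(T)-v_L^k\|\lesssim kS$. The same holds for the backward equation. By duality, its endpoint estimate shows that $\|v-v^k\|_Q\lesssim k^{1/2}\|z\|$ when $g=0$ and $z\in L^2(\Omega)$.

Test the equations in (3) with $p$ and $y$, subtract, and use the monotonicity of $\Psi$ and $\sup_t\|p(t)\|\lesssim\|y-y_d\|_Q$. This bounds both right-hand sides of (3) in $L^2(Q)$ by the data norms in $\tau_k$. Let $\widetilde Z$ consist of the backward Euler solutions with these right-hand sides. Then $\|(y,p)-\widetilde Z\|_Q\lesssim\tau_k$, so $R(\widetilde Z)$ is a pair of $L^2(Q)$ functions of norm $O(\tau_k)$. Inequality (9) gives $|||Z_\infty-\widetilde Z|||\lesssim\tau_k$. $\square$

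## 3 A posteriori error estimates

Functions are extended by zero outside $\Omega$. Let $\omega_K$ be the union of the triangles that touch $K$. If $K$ has a boundary vertex, let $\omega_K^+$ be the union of $\omega_K$ with a half-disc outside $\Omega$ of radius $\operatorname{diam}K$ centred at such a vertex. Otherwise let $\omega_K^+=\omega_K$. We put $h_K=c_*|K|^{1/2}$, with $c_*$ fixed so that $h_K>\operatorname{diam}\omega_K^+$ on all meshes. Define

$$o_K(g)^2=h_K^{2\sigma}\int_K\int_{|z|<h_K}\frac{|g(\xi+z)-g(\xi)|^2}{|z|^{2+2\sigma}}\,dz\,d\xi,$$

$$\operatorname{osc}_K^2=o_K(y_0)^2+\sum_{g\in\{f_0,y_d,u_d\}}\|o_K(g(\cdot))\|_{L^q(0,T)}^2.$$

In Sections 3 and 4 we assume that $\operatorname{osc}_K<\infty$ on $\mathcal T_0$. This allows jumps, as Section 5 shows. For $Z\in W_{\mathcal T}^2$ let

$$|Z|_K^2=\int_0^T\Big(h_K^2\|\nabla Z\|_K^2+\varepsilon h_K\|[\![\nabla Z]\!]\|_{\partial K\cap\Omega}^2\Big)dt,\qquad \eta_K(Z)^2=|Z|_K^2+\operatorname{osc}_K^2.$$

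The $\ell^2$ sums of $|Z|_K$ and $\operatorname{osc}_K$ over $\mathcal T$ are written $|Z|_{\mathcal T}$ and $\operatorname{osc}(\mathcal T)$. For $\mathcal S\subset\mathcal T$ we set $\eta(\mathcal T;\mathcal S)^2=\sum_{K\in\mathcal S}\eta_K(Z_{\mathcal T})^2$ and $\eta(\mathcal T)=\eta(\mathcal T;\mathcal T)$.

Inverse estimates give

$$|Z|_{\mathcal T}\lesssim\|Z\|_E\qquad\text{for }Z\in W_{\mathcal T}^2. \tag{10}$$

For fixed $Z\in W_{\mathcal T}^2$, refinement leaves the indicators of unrefined triangles unchanged. On a refined triangle,

$$\sum_{K'\subset K}\eta_{K'}(Z)^2\le2^{-\sigma}\eta_K(Z)^2. \tag{11}$$

This follows from $h_{K'}^2\le h_K^2/2$ and, for the $L^q$ terms, from Minkowski's inequality with $q\le2$.

We need a Scott-Zhang operator $J=J_{\mathcal T}:L^2(\Omega)\to V_{\mathcal T}$. Its value at an interior vertex is that of the best affine approximation on one adjacent triangle. It is locally $L^2$-stable, and for $v\in H_0^1(\Omega)$

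$$h_K^{-1}\|v-Jv\|_K+\|\nabla Jv\|_K\lesssim\|\nabla v\|_{\omega_K},\qquad \|\nabla(v-Jv)\|_K\lesssim h_K\|D^2v\|_{\omega_K}, \tag{12}$$

where the second bound requires $v\in H^2(\Omega)$. For $g\in L^2(\Omega)$ we have

$$\|g-Jg\|_K\lesssim\inf_{c\in\mathbb R}\|g-c\|_{\omega_K^+}\lesssim o_K(g). \tag{13}$$

Indeed, $J$ reproduces constants on $K$ if $K$ has no boundary vertex. Otherwise $\|c\|_{\omega_K}\lesssim\|g-c\|_{\omega_K^+\setminus\Omega}$. The second inequality follows by taking for $c$ the mean over $K$.

Let $\Pi$ be the $L^2$ projection onto $V_{\mathcal T}$. The following estimate is known, see [5, 10]. We include the short argument.

**Lemma 3.1** *If positive weights satisfy $\varrho_K\le\frac52\varrho_{K'}$ for touching triangles, then $\sum_K\varrho_K^2\|\Pi w\|_K^2\lesssim\sum_K\varrho_K^2\|w\|_K^2$.*

**Proof.** At each vertex put $\varrho_z=\min_{K\ni z}\varrho_K$. These values differ by a factor of at most $5/2$ on each triangle. Let $v=\Pi w$, and let $v'\in V_{\mathcal T}$ have nodal values $\varrho_z^2v(z)$. On $K$ form the vectors $a=(\varrho_z)$, $a'=(\varrho_z^{-1})$ and $c=(\varrho_zv(z))$ in $\mathbb R^3$. Then

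$$(v,v')_K=\frac{|K|}{12}\big(|c|^2+(a\cdot c)(a'\cdot c)\big)\ge\frac{|K|}{24}\big(5-|a||a'|\big)|c|^2.$$

Since $|a|^2|a'|^2\le3+3(\frac{25}4+\frac4{25})<23$, we get $(v,v')_K\gtrsim\varrho_K^2\|v\|_K^2$. Now use $(v,v')=(w,v')$ and the Cauchy-Schwarz inequality. $\square$

With $\varrho_K=\hat h_K^{-1}$, (12) and an inverse estimate, it follows that $\Pi$ is uniformly bounded in $H_0^1(\Omega)$.

**Lemma 3.2** *For all $w\in W^2$ we have $|R(Z_{\mathcal T})(w)|\lesssim\eta(\mathcal T)\,|||w|||$. Let $\mathcal T'$ refine $\mathcal T$, and let $\mathcal S_j$ consist of $\mathcal T\setminus\mathcal T'$ and $j$ surrounding layers of triangles of $\mathcal T$. Then, for $j\ge1$,*

$$|||Z_{\mathcal T'}-Z_{\mathcal T}|||\lesssim\eta(\mathcal T;\mathcal S_j)+(4/5)^j\eta(\mathcal T). \tag{14}$$

**Proof.** By (4) we may replace $w$ by $z=w-\Pi w=(z^y,z^p)$. The time differences in $b$ then vanish. With $F^y=f_0+\Psi(u_d-P_{\mathcal T}/\alpha)$ and $F^p=Y_{\mathcal T}-y_d$, orthogonality gives

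$$R(Z_{\mathcal T})(w)=(F^y-JF^y,z^y)_Q+(F^p-JF^p,z^p)_Q+(y_0-Jy_0,z_1^y)-\varepsilon(A\nabla Z_{\mathcal T},\nabla z)_Q.$$

By (13), the Lipschitz continuity of $\Psi$ and the inequality of Poincaré or Friedrichs, we have at each time

$$\|F^y-JF^y\|_K\lesssim o_K(f_0)+o_K(u_d)+h_K\|\nabla P_{\mathcal T}\|_{\omega_K},$$

and similarly for $F^p$. We apply Hölder's inequality in time and (6) on each triangle. In the diffusion term we integrate by parts on each triangle and use the trace inequality. The result is

$$|R(Z_{\mathcal T})(w)|\lesssim\sum_K\eta(\mathcal T;\omega_K)\,n_K(z),\qquad n_K(z)^2=|||z|||_K^2+\varepsilon h_K^{-2}\|z\|_{(0,T)\times K}^2. \tag{15}$$

Here $|||\cdot|||_K$ is the triple norm with $K$ in place of $\Omega$.

Let $\tilde w=w-Jw$. Then $z=\tilde w-\Pi\tilde w$, and $\sum_Kn_K(\tilde w)^2\lesssim|||w|||^2$ by the properties of $J$. Suppose that the numbers $d_K$ differ by at most one on touching triangles. We apply Lemma 3.1 to each Fourier coefficient and each time value, with the weights $(5/4)^{d_K}$ and $(5/4)^{d_K}\hat h_K^{-1}$. Together with an inverse estimate this gives

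$$\sum_K(5/4)^{2d_K}n_K(z)^2\lesssim\sum_K(5/4)^{2d_K}n_K(\tilde w)^2. \tag{16}$$

The choice $d_K=0$ proves the first claim.

Now let $\mathcal T'\neq\mathcal T$ and $w\in W_{\mathcal T'}^2$, and put $d_K=\min\{j:K\in\mathcal S_j\}$. Then $\tilde w=0$ on $K$ if $d_K\ge2$, so the right side of (16) is $O(|||w|||^2)$. We split the sum in (15) into $d_K<j$ and $d_K\ge j$. This bounds it by $|||w|||$ times the right side of (14). Finally we take $w=\Theta(Z_{\mathcal T'}-Z_{\mathcal T})$ and use (9). $\square$

The *total error* of a mesh is

$$\mathcal E(\mathcal T)=\inf_{Z\in W_{\mathcal T}^2}\big(\|Z_\infty-Z\|_E+|Z|_{\mathcal T}\big)+\operatorname{osc}(\mathcal T).$$

**Theorem 3.3** *Under assumptions 1–3 and $\operatorname{osc}(\mathcal T_0)<\infty$, every $\mathcal T\in\mathbb T$ satisfies*

$$|||Z_\infty-Z_{\mathcal T}|||\lesssim\eta(\mathcal T)\approx\mathcal E(\mathcal T),$$

$$\|u-U_{\mathcal T}\|_Q+\|y-Y_{\mathcal T}\|_Q+\|p-P_{\mathcal T}\|_Q\lesssim\eta(\mathcal T)+\tau_k.$$

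**Proof.** The first inequality follows from (9) and Lemma 3.2, and it implies $\mathcal E(\mathcal T)\lesssim\eta(\mathcal T)$. With Lemma 2.3 and the Lipschitz continuity of $\Phi$, it also gives the $L^2$ bound.

On $W_{\mathcal T}^2$ the time differences in $R(\Pi Z_\infty)-R(Z_\infty)$ vanish. Hence (9) and the stability of $\Pi$ yield, for every $Z\in W_{\mathcal T}^2$,

$$|||Z_{\mathcal T}-\Pi Z_\infty|||\lesssim\|Z_\infty-\Pi Z_\infty\|_E\lesssim\|Z_\infty-Z\|_E.$$

By (10) we obtain $|Z_{\mathcal T}|_{\mathcal T}\le|Z|_{\mathcal T}+C\|Z_\infty-Z\|_E$. Thus $\eta(\mathcal T)\lesssim\mathcal E(\mathcal T)$. $\square$

## 4 Convergence of the adaptive algorithm

**Adaptive Algorithm.** Given $\mathcal T_0$ and $\theta\in(0,1]$, repeat for $\ell=0,1,\dots$

- **Step 1 (Solve).** Compute $Z_\ell=(Y_\ell,P_\ell)$ and $U_\ell$ from (4) on $\mathcal T_\ell$.
- **Step 2 (Estimate).** Compute the indicators and $\eta_\ell=\eta(\mathcal T_\ell)$.
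- **Step 3 (Mark).** Choose a smallest set $\mathcal M_\ell$ with $\eta(\mathcal T_\ell;\mathcal M_\ell)^2\ge\theta\eta_\ell^2$.
- **Step 4 (Refine).** Form $\mathcal T_{\ell+1}$ as in (M1).

From (10), (11) and (14) we obtain

$$\eta(\mathcal T')\le C_0\eta(\mathcal T)\ \text{ if $\mathcal T'$ refines }\mathcal T,\qquad \eta_{\ell+1}\le\lambda\eta_\ell+C_1|||Z_{\ell+1}-Z_\ell|||, \tag{17}$$

where $\lambda^2=1-\theta(1-2^{-\sigma})$. We follow the optimality argument of [6, 7, 22]. The next lemma takes the place of the quasi-orthogonality that [12] proves for linear problems. It combines Minty's use of monotonicity with the orthogonality of the Haar system.

**Lemma 4.1** *Let $Z^1,\dots,Z^{2^n}$ be the discrete solutions on nested refinements of a mesh $\mathcal T$, with $n\ge1$. Then $\min_m|||Z^m-Z^{m-1}|||^2\lesssim n^{-1/2}\eta(\mathcal T)^2$.*

**Proof.** Write $\eta=\eta(\mathcal T)$. For a dyadic block of indices, let $\bar Z_-$ and $\bar Z_+$ be the means of $Z^m$ over its first and second half. The Haar expansion of $m\mapsto Z^m-Z_\infty$ gives

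$$\sum_{i=1}^n\ \operatorname*{mean}_{\text{blocks of length }2^i}\tfrac14|||\bar Z_+-\bar Z_-|||^2\le\operatorname*{mean}_m|||Z^m-Z_\infty|||^2\lesssim\eta^2.$$

So some block has $|||\bar Z_+-\bar Z_-|||\lesssim n^{-1/2}\eta$. Let $l$ be the last index of its first half. Both $Z^l$ and $\bar Z_-$ lie in the $l$th discrete space. For $m$ in the second half, (9) and (4) therefore give

$$\tfrac14|||Z^m-Z^l|||^2\le R(Z^l)\big(\Theta(Z^m-Z^l)\big)=R(Z^l)\big(\Theta(Z^m-\bar Z_-)\big).$$

The right side is affine in $Z^m$. We average over the second half and use Lemma 3.2 and (17) to get $\operatorname{mean}_m|||Z^m-Z^l|||^2\lesssim n^{-1/2}\eta^2$. The mean of $|||Z^m-Z^{m-1}|||^2$ over the same indices is at most four times as large. $\square$

For $r>0$ define

$$M_r=\sup_{N\in\mathbb N_0}\,(N+1)^r\min_{\#\mathcal T-\#\mathcal T_0\le N}\mathcal E(\mathcal T).$$

**Theorem 4.2** *Let assumptions 1–3 hold and $\operatorname{osc}(\mathcal T_0)<\infty$. For every $\theta\in(0,1]$ there is $\ell_0\in\mathbb N$ such that $\eta_{\ell+\ell_0}\le\eta_\ell/2$ for all $\ell$. There is also $\theta_*>0$ such that, for $\theta\le\theta_*$ and every $r>0$,*

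$$\sup_\ell\,(\#\mathcal T_\ell-\#\mathcal T_0+1)^r\eta_\ell\le CM_r. \tag{18}$$

*The numbers $\ell_0$, $\theta_*$ and $C=C(r,\theta)$ are independent of $\varepsilon$, $\delta$, $k$, $u_a$, $u_b$ and the data $f,y_d,u_d,y_0$.*

**Proof.** Let $\eta_\ell>0$ and $c=1/(2C_0)$. Choose $j$ with $\lambda^jC_0\le c/2$, and put $\ell_0=2^nj$. Suppose that $\eta_m>c\eta_\ell$ for all $m\in[\ell,\ell+\ell_0]$. Iterating (17) over $j$ steps within this range gives

$$\tfrac c2\eta_\ell\le C_1\sum_{i=m}^{m+j-1}|||Z_{i+1}-Z_i|||.$$

Hence some $m'\in(m,m+j]$ satisfies $|||Z_{m'}-Z_m|||\ge c\eta_\ell/(4C_1j)$. Starting from $m=\ell$, we select $2^n$ solutions whose consecutive distances are all at least this large. For a sufficiently large fixed $n$, this contradicts Lemma 4.1. So $\eta_m\le c\eta_\ell$ for some $m$ in the range, and $\eta_{\ell+\ell_0}\le\eta_\ell/2$ by (17).

Now let $M_r<\infty$ and $\rho>0$. There is a mesh $\mathcal T_*$ with $\mathcal E(\mathcal T_*)\le\rho\eta_\ell$ and $\#\mathcal T_*-\#\mathcal T_0\le(M_r/(\rho\eta_\ell))^{1/r}$. Let $\mathcal T'$ be the common refinement of $\mathcal T_*$ and $\mathcal T_\ell$ from (M2). Then $\eta(\mathcal T')\lesssim\rho\eta_\ell$. By (10) and (14),

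$$\eta_\ell\le\eta(\mathcal T_\ell;\mathcal T_\ell\setminus\mathcal T')+\eta(\mathcal T')+C|||Z_{\mathcal T'}-Z_\ell|||\le C_2\Big(\eta(\mathcal T_\ell;\mathcal S_i)+\big(\rho+(4/5)^i\big)\eta_\ell\Big).$$

Fix $\rho$ and $i$ with $C_2(\rho+(4/5)^i)\le1/2$. Then $\mathcal S_i$ satisfies the marking criterion for $\theta\le\theta_*:=(2C_2)^{-2}$. Minimality gives

$$\#\mathcal M_\ell\le\#\mathcal S_i\lesssim\#\mathcal T'-\#\mathcal T_\ell\le C(M_r/\eta_\ell)^{1/r}.$$

By the first part, $\sum_{m<\ell}\eta_m^{-1/r}\le C\eta_\ell^{-1/r}$. Now (M1) and $\eta_\ell\lesssim\mathcal E(\mathcal T_0)\le M_r$ prove (18). $\square$

For $r<1/2$, the term $|Z|_{\mathcal T}$ in the total error does not restrict the rate.

**Proposition 4.3** *For $0<r<1/2$, with a constant that also depends on $r$,*

$$M_r\lesssim\|Z_\infty\|_E+\sup_{N\in\mathbb N_0}\,(N+1)^r\min_{\#\mathcal T-\#\mathcal T_0\le N}\Big(\inf_{Z\in W_{\mathcal T}^2}\|Z_\infty-Z\|_E+\operatorname{osc}(\mathcal T)\Big).$$

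**Proof.** Call the right side $S$, and note that $\mathcal E(\mathcal T_0)\le S$. Let $Z^i$ be a minimizer for $N=2^i$, and let $Z^{-1}=0$. The difference $D^i=Z^i-Z^{i-1}$ lives on a mesh with $O(2^i)$ triangles, and $\|D^i\|_E\lesssim S2^{-ir}$.

Given $m\ge1$, subdivide each triangle $K$ of this mesh until all pieces have size at most $h_K/\sqrt m$, and those meeting $\partial K$ have size at most $h_K/m$. This takes $O(m2^i)$ bisections. On every finer mesh $\mathcal T$, (10) gives $|D^i|_{\mathcal T}\lesssim m^{-1/2}\|D^i\|_E$.

For $i\le I$ choose $m=2^{(I-i)\gamma}$ with $2r<\gamma<1$. A common refinement $\mathcal T$ has $O(2^I)$ triangles, and $|Z^I|_{\mathcal T}\lesssim S\sum_{i\le I}2^{-ir-(I-i)\gamma/2}\lesssim S2^{-Ir}$. Hence $\mathcal E(\mathcal T)\lesssim S2^{-Ir}$. $\square$

## 5 Uniform rates for data of bounded variation

We now assume that $|u_a|,|u_b|\le M$ and

$$\|y_0\|_{L^\infty(\Omega)}+|Dy_0|(\Omega)\le M,\qquad \|g\|_{L^\infty(Q)}+\int_0^T|Dg(t)|(\Omega)\,dt\le M\quad\text{for }g=f,y_d,u_d. \tag{19}$$

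Here $|Dg|$ is the total variation measure in space. Up to the value of $M$, this condition is the same in both coordinate systems. It passes to $f_0$ and to the extensions by zero. In this section constants may depend on $M$.

### 5.1 Regularity of the optimality system

Let $B(\xi,h)$ be the disc of radius $h$ about $\xi$. Regarding $y_0$ as constant in time, define

$$O_hg(\xi)=\Big\|\inf_{c\in\mathbb R}\|g(\cdot)-c\|_{B(\xi,h)}\Big\|_{L^q(0,T)},\qquad [g]=\sup_{h>0}h^{-1-1/q}\|O_hg\|_{L^q(\mathbb R^2)}.$$

Let $g\in\{f_0,y_d,u_d,y_0\}$, and let $B$ be a disc of radius $h$. The planar Sobolev-Poincaré inequality gives

$$\inf_c\|g(t)-c\|_B\lesssim\min\{h,|Dg(t)|(B)\}\le h^{1/q'}|Dg(t)|(B)^{1/q}. \tag{20}$$

Integrating the $q$th power over $t$ and the centre of $B$ shows that $[g]\lesssim1$. The solution inherits this bound. The proof uses exponential weights, which serve in [17] to show spatial decay of perturbations in optimality systems.

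**Lemma 5.1** *Under (19), $[Y_\infty]+[P_\infty]\lesssim1$.*

**Proof.** Put $r=\sqrt\varepsilon/\kappa$, and first let $h\ge r$. Fix $\xi_0\in\mathbb R^2$ and set

$$B=B(\xi_0,h),\qquad \psi(\xi)=e^{-|\xi-\xi_0|/h},\qquad \chi(\xi)=\min\{1,\operatorname{dist}(\xi,\mathbb R^2\setminus\Omega)/h\}.$$

For each of the four data $g$, let $c_g(t)$ be its mean over $B$, and put

$$D_h(\xi_0)=\sum_g\|\psi(g-c_g)\|_{L^q(0,T;L^2(\mathbb R^2))}.$$

On $B(\xi_0,2^ih)$, the constant $c_g(t)$ approximates $g(t)$ within a factor $O(2^i)$ of the best constant. Splitting the plane into dyadic annuli gives $D_h\lesssim\sum_g\sum_{i\ge0}2^ie^{-2^{i-1}}O_{2^ih}g$. Therefore

$$\|D_h\|_{L^q(\mathbb R^2)}\lesssim h^{1+1/q}. \tag{21}$$

Let $Z^0(t)=(Y^0(t),P^0(t))$ solve the time-discrete optimality system with no space variable, no diffusion and data $c_g$. The proofs of Lemmas 2.1 and 2.2 apply to this system. Comparing with zero and using (6) gives

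$$\|Z^0\|_{L^2(0,T)}\lesssim m:=\sum_g\|c_g\|_{L^q(0,T)}.$$

Let $\Sigma=\{\xi\in\mathbb R^2:\chi(\xi)<1\}$. For $\xi\in\Sigma$, a fixed fraction of $B(\xi,2h)$ lies outside $\Omega$. Hence $\|\psi\|_\Sigma\lesssim\|\psi\|_{\mathbb R^2\setminus\Omega}$. Since the data vanish outside $\Omega$,

$$m\|\psi\|_\Sigma\lesssim D_h(\xi_0). \tag{22}$$

Consider $Z'=\chi Z^0\in W^2$. Its state residual has the source

$$f_0+\Psi(u_d-\chi P^0/\alpha)-\chi\big(c_{f_0}+\Psi(c_{u_d}-P^0/\alpha)\big),$$

whose modulus is at most

$$|f_0-c_{f_0}|+|u_d-c_{u_d}|+\mathbf 1_\Sigma\big(|c_{f_0}|+|c_{u_d}|+2|P^0|/\alpha\big).$$

The other parts of $R(Z')$ are the initial term $y_0-\chi c_{y_0}$, the adjoint source $\chi c_{y_d}-y_d$, and the diffusion term. The last contains $\nabla\chi$, and $\sqrt\varepsilon|\nabla\chi|\le\mathbf 1_\Sigma$ almost everywhere. By (6) and (22),

$$|R(Z')(\psi w)|\lesssim D_h(\xi_0)\,|||w|||\qquad\text{for }w\in W^2.$$

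The weighted inequality (9) now gives $|||\psi(Z_\infty-\chi Z^0)|||\lesssim D_h(\xi_0)$. We remove $\chi$ by (22) and use $\psi\approx1$ on $B$ to obtain

$$\|Z_\infty-Z^0\|_{(0,T)\times B}+\sqrt\varepsilon\|\nabla Z_\infty\|_{(0,T)\times B}\lesssim D_h(\xi_0). \tag{23}$$

Together with (21), this proves the required bound for $h\ge r$.

For $h<r$ put $g_h(\xi)=\|\nabla Z_\infty\|_{(0,T)\times B(\xi,h)}$. The mean of $g_h^2$ over $B(\xi_0,r)$ is at most $(h/r)^2g_{2r}(\xi_0)^2$. Since $q<2$, Jensen's inequality gives $\|g_h\|_{L^q}\le(h/r)\|g_{2r}\|_{L^q}$. By Poincaré's inequality, (23) and (21),

$$\|O_hY_\infty\|_{L^q}+\|O_hP_\infty\|_{L^q}\lesssim h\|g_h\|_{L^q}\lesssim(h/r)^2r^{1+1/q}\le h^{1+1/q}.\qquad\square$$

### 5.2 Construction of good meshes

Let $\mathcal T^j$ be the $j$th uniform bisection of $\mathcal T_0$, and put $h_j=2^{-j/2}$. Let $\phi_z$ denote its hat functions, normalized in $L^2(\Omega)$.

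**Lemma 5.2** *Let $\mathcal V$ be a nonempty set of interior vertices of $\mathcal T^j$. For $a_z\in L^2(0,T)$ and $a_z^0\in\mathbb R$ put*

$$G=\sum_{z\in\mathcal V}a_z(t)\phi_z,\qquad G^0=\sum_{z\in\mathcal V}a_z^0\phi_z,\qquad \bar a_z=\|a_z\|_{L^q(0,T)}+|a_z^0|,\qquad \bar a^2=\sum_{z\in\mathcal V}\bar a_z^2.$$

*Let $v\in W$ solve $b(v,w)=(G,w)_Q+(G^0,w_1)$ for all $w\in W$. Then $|||v|||\lesssim\bar a$. For each $m\ge1$ there are $O(m(j+1)\#\mathcal V)$ bisections, starting from $\mathcal T_0$, such that every mesh $\mathcal T$ containing them satisfies*

$$\|v-J_{\mathcal T}v\|_E+|J_{\mathcal T}v|_{\mathcal T}\lesssim m^{-1/2}\bar a.$$

**Proof.** The supports of the $\phi_z$ have bounded overlap. Applying (6) on each of them gives $|(G,w)_Q+(G^0,w_1)|\lesssim\bar a\,|||w|||$. Hence $|||v|||\lesssim\bar a$ by Lemma 2.1.

Let $\varphi=h_j+\operatorname{dist}(\cdot,\mathcal V)$, so that $|\nabla\varphi|\le1$. We claim that

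$$S^2:=\max_{1\le n\le L}\|\varphi\nabla v_n\|^2+\varepsilon\|\varphi D^2v\|_Q^2\lesssim\bar a^2. \tag{24}$$

In the rest of this proof we put $v_0=G^0$. Then

$$v_n-v_{n-1}+k\varepsilon\mathcal A_nv_n=\int_{I_n}G\,dt, \tag{25}$$

and $v_n\in H^2(\Omega)$ for $n\ge1$ by (5).

We first localize (5). Let $B=B(\xi,\varphi(\xi)/8)$, and apply (5) to $v_n-c$ times a cutoff that equals one on $B$ and is supported in $2B$. If $2B\subset\Omega$, take for $c$ the mean over $2B$. Otherwise take $c=0$ and use Friedrichs' inequality on $4B$. In both cases

$$\|D^2v_n\|_{B\cap\Omega}\lesssim\|\mathcal A_nv_n\|_{2B\cap\Omega}+\varphi(\xi)^{-1}\|\nabla v_n\|_{4B}.$$

On $4B$ we have $\varphi\approx\varphi(\xi)$. We cover $\Omega$ by such discs $B$, with bounded overlap of the discs $4B$, and obtain

$$\|\varphi D^2v_n\|\lesssim\|\varphi\mathcal A_nv_n\|+\|\nabla v_n\|. \tag{26}$$

Next, $\|\varphi\nabla\phi_z\|\lesssim1$ for $z\in\mathcal V$. Hence $\|\varphi\nabla G^0\|\lesssim\bar a$, and (6) gives

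$$\int_Q\varphi^2|\nabla G||\nabla w|\lesssim\bar a\,\|\varphi\nabla w\|_\nu\qquad\text{for }w\in W. \tag{27}$$

Test (25) with $-\nabla\cdot(\varphi^2A_n\nabla v_n)$, and put $e_n=(\varphi^2A_n\nabla v_n,\nabla v_n)$ with $A_0=A_1$. The time difference contributes at least $\frac12(e_n-(1+Ck)e_{n-1})$. The diffusion contributes at least $k\varepsilon(\frac12\|\varphi\mathcal A_nv_n\|^2-C\|\nabla v_n\|^2)$. Gronwall's lemma, (26), (27) and $\varepsilon\|\nabla v\|_Q^2\lesssim\bar a^2$ yield

$$S^2\lesssim\bar a^2+\bar a\,\|\varphi\nabla v\|_\nu. \tag{28}$$

Now test (25) with $-\nabla\cdot(\varphi^2\nabla(\mathcal Hv)_n)$ and sum over $n$. By (7) and (8), applied to $\varphi\nabla v$, the time differences contribute at least $\|\varphi\nabla v\|_\nu^2-C(S+\bar a)\|\varphi\nabla v\|_\nu$. By the first bound in (7), the diffusion term is $O(S^2+\bar a^2)$. By (27) and (7), the source term is $O(\bar a\|\varphi\nabla v\|_\nu)$. Thus $\|\varphi\nabla v\|_\nu\lesssim S+\bar a$, and (28) proves (24).

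Finally, bisect every triangle with $\sqrt m\,h_K>\min_K\varphi$. Such a triangle has $h_K>h_j/\sqrt m$ and lies within distance $\sqrt m\,h_K$ of $\mathcal V$. Each generation therefore contains $O(m\#\mathcal V)$ of them. There are $O(j+1)$ generations with $h_j/\sqrt m<h_K\le1/\sqrt m$, and all coarser generations together contain $O(m)$ triangles. This gives the stated count. Afterwards $h_K\le\varphi/\sqrt m$ on each triangle, so (12), the trace inequality and (24) give

$$\|v-Jv\|_E^2+|Jv|_{\mathcal T}^2\lesssim\sum_Kh_K^2\int_0^T\big(\|\nabla v\|_K^2+\varepsilon\|D^2v\|_K^2\big)dt\lesssim\bar a^2/m.\qquad\square$$

**Theorem 5.3** *Let assumptions 1–3 and (19) hold. Fix $s\in(0,1/2)$, and run the Adaptive Algorithm with the indicators for this $s$ and with $\theta\le\theta_*$. Then, for all $\ell$, we have $\eta_\ell\le C(\#\mathcal T_\ell)^{-s}$ and*

$$\|u-U_\ell\|_Q+\|y-Y_\ell\|_Q+\|p-P_\ell\|_Q\le C\big((\#\mathcal T_\ell)^{-s}+k+\varepsilon^{1/4}k^{3/4}\big).$$

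*The constant $C$ depends only on $\Omega$, $T$, $\alpha$, the norm of $\beta$, $\mathcal T_0$, $s$, $\theta$ and $M$. It is independent of $\varepsilon\in(0,1]$, $\delta\ge0$ and $k$.*

**Proof.** For each $I\in\mathbb N$ we construct a mesh with $O(2^I)$ triangles and $\mathcal E(\mathcal T)\lesssim2^{-Is}$.

*Data.* For $0<|z|<h_K$, cover $K$ by squares of side $|z|$ and apply (20) on discs around them. Since $2/q\ge1$, summation gives

$$\|g(t,\cdot+z)-g(t)\|_K\lesssim|z|^{1/q'}|Dg(t)|(B_K)^{1/q},$$

where $B_K\supset K$ is a disc of radius $O(h_K)$. As $\sigma<1/q'$, it follows that $o_K(g(t))^q\lesssim h_K^{q-1}|Dg(t)|(B_K)$. Hence

$$\sum_{j\ge0}\sum_{K\in\mathcal T^j}\operatorname{osc}_K^q\lesssim\sum_{j\ge0}h_j^{q-1}\lesssim1.$$

We bisect the $O(2^I)$ triangles with $\operatorname{osc}_K^q>2^{-I}$. By (11), this set contains the ancestors of its members. Every finer mesh with $O(2^I)$ triangles then has $\operatorname{osc}(\mathcal T)\lesssim2^{I/2-I/q}=2^{-Is}$.

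*State.* The function $Y_\infty$ solves the linear equation with initial value $y_0$ and source $F=f_0+\Psi(u_d-P_\infty/\alpha)$. Lemma 5.1 and the Lipschitz continuity of $\Psi$ give $[F]\lesssim1$. With $J_j=J_{\mathcal T^j}$ and $J_{-1}=0$, expand in $L^2$

$$F=\sum_{j\ge0}(J_j-J_{j-1})F,\qquad y_0=\sum_{j\ge0}(J_j-J_{j-1})y_0.$$

Let $a_z(t)$ and $a_z^0$ be the coefficients of the $j$th terms in the basis $\phi_z$. By (13), $\bar a_z\lesssim O_{Ch_j}F(\xi)+O_{Ch_j}y_0(\xi)$ for all $\xi\in B(z,h_j)$. For $j=0$ this holds because, for large $C$, the disc contains $\Omega$ and a fixed part of its complement. Integration over $\xi$ gives

$$\sum_{z\text{ of level }j}\bar a_z^q\lesssim h_j^{-2}h_j^{q+1}=h_j^{q-1}.$$

Let $\mathcal V_{j,i}$ be the vertices of level $j$ with $2^{-i-1}<\bar a_z^q\le2^{-i}$. It is empty unless $i\ge-C$. Its cardinality and its number $\bar a$ from Lemma 5.2 satisfy

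$$\#\mathcal V_{j,i}\lesssim2^ih_j^{q-1},\qquad \bar a_{j,i}\lesssim2^{-is}h_j^{(q-1)/2}.$$

Let $v_{j,i}$ be the corresponding solutions. Then $Y_\infty=\sum_{j,i}v_{j,i}$, and the series converges absolutely in $|||\cdot|||$. Only finitely many sets $\mathcal V_{j,i}$ with $i\le I$ are nonempty. For these we apply Lemma 5.2 with $m=2^{(I-i)\gamma}$, where $\gamma=s+1/2\in(2s,1)$. The number of bisections is at most a constant times

$$\sum_j(j+1)h_j^{q-1}\sum_{i\le I}2^{i+(I-i)\gamma}\lesssim2^I.$$

On any mesh containing them, the function $Y=\sum_j\sum_{i\le I}J_{\mathcal T}v_{j,i}$ satisfies

$$\|Y_\infty-Y\|_E+|Y|_{\mathcal T}\lesssim\sum_{i\le I}2^{-is-(I-i)\gamma/2}+\sum_{i>I}2^{-is}\lesssim2^{-Is}.$$

*Adjoint.* We have $[Y_\infty-y_d]\lesssim1$, so the same argument applies with time reversed.

*Conclusion.* By (M1), one mesh with $O(2^I)$ triangles contains all these bisections. Comparing $Z_\infty$ with zero in (9) also gives $\mathcal E(\mathcal T_0)\lesssim1$. Thus $M_s\lesssim1$, and Theorem 4.2 proves the bound for $\eta_\ell$.

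Cutting $y_0$ off near $\partial\Omega$ and mollifying at scale $\rho=\sqrt{\varepsilon k}$ produces $z\in H_0^1(\Omega)$ with $\|y_0-z\|^2\lesssim\rho$ and $\|\nabla z\|^2\lesssim1/\rho$. Hence $\tau_k\lesssim k+\varepsilon^{1/4}k^{3/4}$. Theorem 3.3 completes the proof. $\square$

### 5.3 Example: a rotating front

We return to the original coordinates. Let $\Omega=(-2,2)^2$, $T=2\pi$ and $\beta(x)=\vartheta(|x|)(-x_2,x_1)$, where $\vartheta$ is smooth, equals one on $[0,1]$ and vanishes beyond $3/2$. Take

$$f=u_d=0,\qquad u_a=-1,\qquad u_b=1,\qquad y_0=\mathbf 1_{\{x_2>0\}},\qquad y_d(t,X(t,\xi))=y_0(\xi).$$

These data satisfy (19) and do not depend on $\varepsilon$.

**Proposition 5.4** *In this example the following holds for all $\delta\ge0$.*

*(a) Let $Y(t)$ be, for each $t$, a possibly discontinuous piecewise polynomial on one mesh at rest with $N$ triangles. If $\varepsilon\le c/N$, then $\|y-Y\|_Q\ge cN^{-1/4}$.*

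*(b) Let $\mathcal T\in\mathbb T$ have $N$ triangles, and let $Y(t,X(t,\cdot))\in V_{\mathcal T}$ for each $t$. If $\varepsilon\le c/N^2$, then $\|y-Y\|_Q\ge cN^{-1/2}$.*

*Here $c>0$ depends only on $\vartheta$, the shape regularity and the polynomial degree.*

**Proof.** Let $v$ be the state for the zero control. In the moving coordinates, an energy estimate gives $\|v(t)-z\|\lesssim\|y_0-z\|+\sqrt\varepsilon\|\nabla z\|$ for every $z\in H_0^1(\Omega)$. Regularizing $y_0$ at scale $\sqrt\varepsilon$ and using optimality, we obtain

$$\|y-y_d\|_Q\le\|v-y_d\|_Q\lesssim\varepsilon^{1/4}.$$

It therefore suffices to bound $\|y_d-Y\|_Q$ from below.

(a) In the unit disc, $y_d(t)$ is the indicator function of a half-plane rotating at unit speed. Every triangle $K$ that meets $\{1/3<|x|<2/3\}$ contains a disc of radius $\rho_K\approx\operatorname{diam}K$ inside the unit disc. The front passes within $\rho_K/2$ of its centre during a set of times of measure $\gtrsim\rho_K$. At these times, the squared $L^2$ distance of $y_d(t)$ from the polynomials of the given degree on that disc is $\gtrsim\rho_K^2$, by scaling and compactness. Since these triangles cover the annulus, Hölder's inequality gives

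$$\|y_d-Y\|_Q^2\gtrsim\sum_K\rho_K^3\ge N^{-1/2}\Big(\sum_K\rho_K^2\Big)^{3/2}\gtrsim N^{-1/2}.$$

(b) In the moving coordinates, $y_d=1$ on the upper half of $\Omega$, while $Y(t)$ vanishes on its top side. A triangle with an edge $E$ on that side contributes $\gtrsim|E|^2$ to $\|y_d(t)-Y(t)\|^2$. These edges have total length 4, so $\sum_E|E|^2\ge16/N$. $\square$

## 6 Conclusions

For enclosed flows and bounded data of bounded variation, one adaptively refined mesh moving with the fluid reaches a spatial accuracy $\tau$ with $O(\tau^{-1/s})$ triangles, for any prescribed $s<1/2$. The bound is uniform in the diffusion coefficient and the time step. It holds for exact control constraints and for every Moreau-Yosida parameter. In the worst case over $\varepsilon$, these moving meshes need at least order $\tau^{-2}$ triangles, whereas a shape-regular mesh at rest needs at least order $\tau^{-4}$.

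The analysis does not cover inflow and outflow boundaries, the endpoint $s=1/2$, or adaptivity in time. It counts unknowns, not the work of the nonlinear solver, the quadrature or the computation of the flow. Its constants depend on $\alpha$ and on the deformation produced by the flow.
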